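\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}
\usepackage[margin=1.1in]{geometry}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\E{{\bf E}}
\def\x{{\mathbf x}}
\def\M{\mathcal M}
\def\Ch{\mathsf C}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Clustering processes from samples of optimal length,\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of clustering $N$ independent samples according to the stationary process that generated them. The processes and their number $k$ are unknown, and both $k$ and the alphabet size may be a small power of $N$. We give a polynomial-time algorithm that learns a data compressor from the unlabelled samples and then clusters by compression. It recovers the clusters exactly from $O(1+h^{-1}\log N)$ near-independent blocks per sample, where $h$ is the Bhattacharyya separation of the block distributions. An oracle that knows these distributions needs as many. For i.i.d.\ samples the oracle's threshold is attained with its exact constant. No parametric, Markov or rank assumptions are made; earlier efficient methods for such mixtures needed samples of length polynomial in $k$ or in the alphabet size. The main step is to show that every mixture of product distributions on a finite alphabet, with weights at least $w$, can be learned in total variation from pairs of independent draws from the same component, in time polynomial in $1/w$ and all other parameters.
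\end{abstract}

\section{Introduction}
Suppose that each of $N$ time series was generated by one of $k$ unknown processes, and that the series have to be grouped by their source. Ryabko \cite{Ryabko:10} showed that, when $k$ is known, stationarity and ergodicity suffice for a simple polynomial-time algorithm to find this grouping in the limit of long samples. When $k$ is unknown this is impossible \cite{Ryabko:10b}, but a known mixing rate restores consistency. The paper \cite{Ryabko:10} ends with three questions: whether data compression can supply the similarity measure, what the optimal speed of convergence is, and what happens when $N$ grows together with the length $n$ of the samples. Asymptotic consistency for growing $N$ was established in \cite{Khaleghi:16}. The quantitative problem behind all three questions remained: \emph{how short can the samples be, if the clustering has to be computed efficiently?}

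There is a natural benchmark. Take i.i.d.\ samples over an alphabet of size $S$, with distributions at constant Hellinger distance from each other. An oracle that knows the distributions labels all the samples correctly once $n$ is of order $\log N$. A similarity measure fixed in advance can need exponentially more. Indeed, let the distributions be independent uniform points of the simplex. If $n=o(\sqrt S)$, then with high probability no symbol is repeated in two given samples, and conditionally on this their law does not depend on whether they have the same source. To approach the oracle, the similarity measure must therefore be learned from the whole collection. Maximum likelihood does this, but no efficient way to compute it is known.

In this work we show that the oracle can be matched in polynomial time. Cut each sample into blocks, separated by gaps long enough to make them nearly independent, and quantize the blocks. Let $h$ be the smallest Bhattacharyya distance between the resulting distributions. We prove that $O(1+h^{-1}\log N)$ blocks per sample suffice for exact recovery (Theorem~\ref{th:main}). The number of clusters is unknown and can be as large as $N^c$, as can the number of quantization cells; here $c>0$ is an absolute constant. The algorithm searches over block lengths and quantizations by itself. For i.i.d.\ samples we find the exact threshold (Theorem~\ref{th:sharp}): if $\Ch\le1$ is the smallest Chernoff information between two sources, then recovery takes polynomial time when $n\Ch\ge(1+\gamma)\log N$, and is impossible even for the oracle when $n\Ch\le(1-\gamma)\log N$.

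The algorithm declares two strings similar unless coding them together is markedly more expensive than coding them separately. This comparison goes back to clustering by compression \cite{Cilibrasi:05}. The difficulty is to obtain a good enough compressor, and this is the content of Theorem~\ref{th:learn}: an arbitrary mixture of product distributions can be learned in polynomial time from \emph{pairs} of independent draws from the same component. For time series such pairs cost nothing, since two parts of one sample have the same source. By contrast, learning these mixtures from single draws contains the open problem of learning decision trees, and the algorithms of \cite{Feldman:08,Chen:19} have a power of $k$ in the exponent.

Several lines of work are close to this one. Mixtures of arbitrary discrete distributions, observed through short i.i.d.\ samples, are learned in \cite{Rabani:14,Li:15} without any separation, from samples of length at least $2k-1$ and at a cost exponential in $k$. Efficient clustering of Markov chains is studied in \cite{Kausik:23,Lee:25}. The lengths required there are the mixing time multiplied by about $k^{3/2}$ in the first paper and by at least $S^2$ in the second. We replace these factors by logarithms, at the price of a larger polynomial number of samples. For spherical Gaussians, Liu and Li \cite{Liu:22} gave a polynomial-time algorithm at separation $(\log k)^{1/2+\gamma}$, for any fixed $\gamma>0$. Diakonikolas and Kane \cite{Diakonikolas:24} turned their technique into a general tool, with results on Gaussian mixtures at the optimal separation $\sqrt{\log k}$ and on mixtures of linear regressions. To our knowledge, no polynomial-time method working at logarithmic length was known for arbitrary distributions, even for i.i.d.\ samples. The Gaussian problem reduces to ours (Corollary~\ref{th:gauss}).

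We borrow from \cite{Liu:22,Diakonikolas:24} the idea of compressing a high-order moment tensor one factor at a time. This needs a product inner product in which the components have polynomial norm. For arbitrary distributions no single such inner product exists: the norm of a $t$-fold product can be $k^{\Omega(t)}$. The new step is to \emph{draw the inner products from the compressor learned so far}, by recording its predictions along a string that it generates itself. Polynomially many draws provide a suitable inner product for every component. The tensor computation then starts afresh, and gives a compressor for strings one symbol longer. Since the old compressor is used only to choose inner products, its error is not amplified.

\section{Preliminaries}
Processes take values in $A=[0,1]$. Let $B^{m,l}$ be the partition of $A^m$ into $l^m$ cubes of side $1/l$. A finite alphabet of size $l$ is identified with the midpoints of the cells of $B^{1,l}$. Logarithms are natural.

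\begin{definition}[separation]
For stationary processes $\rho_1,\dots,\rho_k$ and $i,j\le k$, put
$$
b^{m,l}_{ij}=-\log\sum_{B\in B^{m,l}}\sqrt{\rho_i(B)\rho_j(B)},
\qquad
h^{m,l}_{ij}=\min_{u\le k}\big(b^{m,l}_{iu}+b^{m,l}_{uj}\big).
$$
\end{definition}
Thus $b$ is the Bhattacharyya distance. For $i\ne j$ we have $\min_{u\ne v}b_{uv}\le h_{ij}\le b_{ij}$, so the two quantities agree on the closest pair. Also $h_{ij}\ge(1-e^{-b_{ij}})/2$, since $\sqrt{1-e^{-b}}$ is the Hellinger metric.

The mixing coefficient $\beta(g)$ of a stationary process is the total variation distance between the joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge g}$ and the product of their laws. We use it only through the following standard fact \cite{Yu:94}.

\begin{lemma}[blocks]\label{l:block}
The joint law of $r$ blocks of a stationary process, with $g$ observations skipped between consecutive blocks, is within $(r-1)\beta(g+1)$ in total variation of the law of $r$ independent blocks.
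\end{lemma}
\begin{proof}
Replacing the last block by an independent copy costs at most $\beta(g+1)$. Repeat with the remaining blocks.
\end{proof}

Let $\Omega$ be a set of size $S\ge2$. A \emph{code} $Q$ for strings of length $T$ is a family of distributions $Q(\cdot|y)$ on $\Omega$, one for each string $y$ of length less than $T$. It assigns to a string $x$ the probability $Q(x)=\prod_sQ(x_s|x_{1..s-1})$ and the code length $-\log Q(x)$. The resulting distribution on $\Omega^t$ is denoted $Q^t$, and the same notation is used for the marginals of any distribution on $\Omega^T$.

For a positive distribution $\nu$, a distribution $P$ and a function $F$ on the same finite set, define
$$
\|F\|_\nu^2=\sum_x\frac{F(x)^2}{\nu(x)},\qquad
\M(P,\nu)=\sum_x\frac{P(x)^4}{\nu(x)^3}.
$$
Thus $\|F\|_\nu$ is the norm of $F/\nu$ in $L^2(\nu)$. By Jensen's inequality,
\begin{equation}\label{eq:norms}
\|F\|_1\le\|F\|_\nu,\qquad 1\le\|P\|_\nu\le\M(P,\nu)^{1/4}.
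\end{equation}
If $P$ and $\nu$ are product distributions, both $\|P\|_\nu$ and $\M(P,\nu)$ are products over the coordinates.

Running time is counted in operations on real numbers, including random draws and square roots. As usual, diagonalizing a symmetric matrix is treated as a polynomial-time operation.

\section{Main results}
The data are $N$ independent samples $\x_1,\dots,\x_N$ of length $n$. There are distinct stationary processes $\rho_1,\dots,\rho_k$ and a partition $I=\{I_1,\dots,I_k\}$ of $\{1..N\}$ such that the samples with indices in $I_j$ are generated by $\rho_j$. Following \cite{Ryabko:10}, we call $I$ the \emph{target clustering}, and require that it be recovered exactly. We first construct the compressor, then use it for clustering, and finally determine the exact threshold.

\subsection{Learning the code}
Let $P_j=p_{j,1}\otimes\dots\otimes p_{j,T}$, $j=1..k$, be arbitrary product distributions on $\Omega^T$. Let $\mu=\sum_jw_jP_j$ be a mixture with all $w_j\ge w$, and put $K=\lceil1/w\rceil\ge k$. A \emph{twin} is a pair $(X,X')$ with law $\sum_jw_jP_j\otimes P_j$. The index $j$ is not observed.

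\begin{theorem}[learning from twins]\label{th:learn}
There are an absolute constant $C_0$ and a randomized algorithm with the following property. Given $S$, $T$, $w$, $\epsilon\in(0,1)$ and independent twins, it outputs a code $Q$ such that $\|Q^T-\mu\|_1\le\epsilon$ with probability at least $1-\epsilon$. The number of twins, the running time and the time needed to evaluate $Q$ are at most $(ST/w\epsilon)^{C_0}$.
\end{theorem}

No separation between the components is assumed. We call a positive product distribution a \emph{reference}. The proof is a cycle of three lemmas: a code yields references, a reference yields a subspace, and subspaces yield a code for longer strings.

The first lemma is related to the classical bound on the cumulative prediction error of a mixture \cite{Solomonoff:78}, and to the use of conditioning to remove correlations \cite{Raghavendra:12}. Those arguments control Kullback--Leibler divergence on average. We need a fourth moment of the likelihood ratio, which can be dominated by rare symbols, and we obtain it with polynomially small probability. Put
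$$
\eta_0=\frac{w^4}{8(8ST)^3},\qquad M=\frac{256\,S^3}{w^3}.
$$

\begin{lemma}[a code yields references]\label{l:ref}
Let $0\le t<T$, and let $Q$ be a code with $\|Q^t-\mu^t\|_1\le\eta_0$. Define the smoothed code
$$
Q'(a|y)=\Big(1-\frac1{2T}\Big)Q(a|y)+\frac1{2ST}.
$$
Draw $y\in\Omega^t$ from $Q'$. Let $\nu_s=Q'(\cdot|y_{1..s-1})$ for $s\le t$, let $\nu_{t+1}$ be uniform, and put $\nu=\nu_1\otimes\dots\otimes\nu_{t+1}$. Then, for each $j$, the inequality $\M(P_j^{t+1},\nu)\le M$ holds with probability at least $w^4/512$.
\end{lemma}
\begin{proof}
Write $P=P_j$ and $p_s=p_{j,s}$. For a string $z$ of length $s\le t$ put
$$
L(z)=\frac{P(z)}{Q'(z)},\qquad
W(z)=\prod_{i=1}^s\M\big(p_i,Q'(\cdot|z_{1..i-1})\big)\ge1 .
$$
The uniform factor contributes at most $S^3$, so it suffices to show that $W(y)\le256/w^3$ with the stated probability.

Let $\tilde P$ be the code that, after a string $z$ of length $s-1$, gives the symbol $a$ probability proportional to $p_s(a)^4/Q'(a|z)^3$. Multiplying the conditional probabilities gives, for all $z$,
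\begin{equation}\label{eq:tilt}
\tilde P(z)=\frac{P(z)L(z)^3}{W(z)}=\frac{Q'(z)L(z)^4}{W(z)} .
\end{equation}

Let $H\subset\Omega^t$ be the set of strings having a prefix $z$ with $L(z)>4/w$. It is the disjoint union of the cylinders of the minimal such prefixes. Hence $Q'(H)\le wP(H)/4$. Also $Q'\ge(1-1/2T)^TQ\ge Q/2$. Therefore
$$
wP(H)\le\mu(H)\le Q(H)+\eta_0\le wP(H)/2+\eta_0,
$$
and $P(H)\le2\eta_0/w$. Appending one symbol multiplies $L$ by at most $2ST$, so every minimal prefix has $L(z)\le8ST/w$. Summing~(\ref{eq:tilt}) over these prefixes, we obtain
$$
\tilde P(H)\le(8ST/w)^3\cdot2\eta_0/w=1/4 .
$$

Outside $H$ we have $L(y)\le4/w$. By the first equality in~(\ref{eq:tilt}), the strings $y\notin H$ with $W(y)>256/w^3$ have total $\tilde P$-probability at most $1/4$. Thus the set
$$
J=\{y\notin H:\ W(y)\le256/w^3\}
$$
has $\tilde P(J)\ge1/2$. By the second equality, $Q'(J)\ge(w/4)^4\tilde P(J)\ge w^4/512$.
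\end{proof}

The next lemma is the iterative projection of \cite{Liu:22,Diakonikolas:24}, with a truncation added. A given reference may suit only one component. Truncation distorts the contributions of the others, but each still contributes a matrix of rank at most one, and this is all that is needed. The sampling step is the usual one for matrix product states \cite{Ferris:12}.

\begin{lemma}[a reference yields a subspace]\label{l:sub}
Let $\nu$ be a reference on $\Omega^t$, $t\le T$, and let $\zeta,\kappa\in(0,1)$. With time and number of twins polynomial in $S,T,K,1/\zeta,1/\kappa$, one can compute at most $K$ functions $f_i$, orthonormal in $L^2(\nu)$, such that the following holds with probability at least $1-\kappa$:
\begin{quote}
for every $j$ with $\M(P_j^t,\nu)\le M$, the function $P_j^t/\nu$ is within $\zeta$ of their span in $L^2(\nu)$.
\end{quote}
Each $f_i$ can be evaluated, and the distribution $\nu f_i^2$ can be sampled, in polynomial time.
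\end{lemma}
\begin{proof}
We construct vector-valued functions $\phi_s$ on $\Omega^s$ with at most $K$ coordinates, orthonormal in $L^2(\nu^s)$. Start with $\phi_0=1$. Given $\phi_{s-1}$, put
$$
\Psi(x_{1..s})=\phi_{s-1}(x_{1..s-1})\otimes\frac{e_{x_s}}{\sqrt{\nu_s(x_s)}},
\qquad
\bar\Psi=\Psi\,\mathbb I_{\{|\Psi|\le U\}} .
$$
Here $(e_a)$ is the standard basis of $\R^\Omega$, $|\cdot|$ is the Euclidean norm, and $U$ is chosen below. The function $\Psi$ has at most $KS$ coordinates, which are orthonormal in $L^2(\nu^s)$. Let $v_j=\E_{P_j}\Psi$ and $\bar v_j=\E_{P_j}\bar\Psi$. For a twin,
$$
\Sigma:=\E\,\bar\Psi(X_{1..s})\bar\Psi(X'_{1..s})^\top=\sum_jw_j\bar v_j\bar v_j^\top .
$$
This matrix is positive semidefinite and has rank at most $K$. Estimate it by a symmetrized average $\hat\Sigma$ over fresh twins. The entries being averaged are bounded by $U^2$. By Hoeffding's inequality, a number of twins polynomial in $K,S,U,T,1/\xi,1/\kappa$ gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le\xi$ with probability at least $1-\kappa/T$.

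Let the rows of $\Gamma_s$ be orthonormal eigenvectors of $\hat\Sigma$ for its $K$ largest eigenvalues (all of them, if the dimension is at most $K$). Set $\phi_s=\Gamma_s\Psi$, and let $\Pi$ be the orthogonal projection onto the kernel of $\Gamma_s$. By Weyl's inequality, the discarded eigenvalues are at most $\xi$. So a unit vector $u$ in this kernel satisfies $w_j\langle u,\bar v_j\rangle^2\le u^\top\Sigma u\le2\xi$. Consequently $|\Pi\bar v_j|\le\sqrt{2\xi/w}$ for all $j$.

Now fix $j$ with $\M(P_j^t,\nu)\le M$, and put $r_s=P_j^s/\nu^s$. Then $\E_\nu r_s^4\le M$, and $v_j=\E_\nu r_s\Psi$ is the vector of coefficients of the projection of $r_s$ onto the span of the coordinates of $\Psi$. By the inequalities of Bessel, Cauchy--Schwarz and Markov,
$$
|v_j-\bar v_j|\le\|r_s\mathbb I_{\{|\Psi|>U\}}\|_{L^2(\nu^s)}
\le\big(M\,\nu(|\Psi|>U)\big)^{1/4}\le(MKS/U^2)^{1/4}.
$$
Choose $U$ and $1/\xi$, of polynomial size, so that these two bounds give $|\Pi v_j|\le\zeta/(TM^{1/4})$.

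Let $d_s$ be the distance from $r_s$ to the span of the coordinates of $\phi_s$, so that $d_0=0$. The coordinates of $\Psi$ span the tensor product of the span of $\phi_{s-1}$ with $L^2(\nu_s)$. Since $r_s=r_{s-1}\otimes(p_{j,s}/\nu_s)$, its distance to this space is $d_{s-1}\|p_{j,s}\|_{\nu_s}$. Hence
$$
d_s\le d_{s-1}\|p_{j,s}\|_{\nu_s}+\zeta/(TM^{1/4}).
$$
By~(\ref{eq:norms}), the factors $\|p_{j,s}\|_{\nu_s}$ are at least 1 and their product is at most $M^{1/4}$. Thus $d_t\le\zeta$. Let the $f_i$ be the coordinates of $\phi_t$. They are evaluated by $t$ matrix--vector products.

Finally, to sample from $\nu^s\langle u,\phi_s\rangle^2$ for a unit vector $u$, write $\Gamma_s^\top u=\sum_au_a\otimes e_a$. The probability of the string $(z,a)$ is $\nu^{s-1}(z)\langle u_a,\phi_{s-1}(z)\rangle^2$. So draw the last symbol $a$ with probability $|u_a|^2$, and continue at level $s-1$ with the vector $u_a/|u_a|$.
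\end{proof}

We do not know which reference suits which component. The third lemma shows that there is no need to find out.

\begin{lemma}[subspaces yield a density]\label{l:reg}
Suppose that $G$ references on $\Omega^t$ are given, each with its functions from Lemma~\ref{l:sub}. Suppose that for every $j$ one of these references $\nu$ has $\M(P_j^t,\nu)\le M$, with $P_j^t/\nu$ within $\zeta$ of the corresponding span. Then, with time and number of twins polynomial in $S,T,K,G,1/\zeta,1/\kappa$, one can compute a linear combination $F$ of the functions $\nu f_i$ such that, with probability at least $1-\kappa$,
$$
\|F-\mu^t\|_1\le\zeta\sqrt{5GK}.
$$
\end{lemma}
\begin{proof}
List all the pairs consisting of a reference and one of its functions as $(\nu^{(i)},f^{(i)})$, $i=1..D$, where $D\le GK$. Put
$$
\lambda=\frac1D\sum_{i=1}^D\nu^{(i)}\,\frac{1+(f^{(i)})^2}2,\qquad
V_i=\frac{\nu^{(i)}f^{(i)}}\lambda,\qquad
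F_\alpha=\sum_{i=1}^D\alpha_i\nu^{(i)}f^{(i)} .
$$
The distribution $\lambda$ can be evaluated and sampled, by Lemma~\ref{l:sub}. Moreover $|V_i|\le D$ and $\nu^{(i)}\le2D\lambda$.

For each $j$, the orthogonal projection of $P_j^t/\nu$ onto the span in the hypothesis has a coefficient vector $\alpha^j$ with $|\alpha^j|\le M^{1/4}$, by~(\ref{eq:norms}). Padding it with zeros, we get $\|F_{\alpha^j}-P_j^t\|_\lambda\le\zeta\sqrt{2D}$. By convexity, $\alpha^*=\sum_jw_j\alpha^j$ satisfies $|\alpha^*|\le M^{1/4}$ and $\|F_{\alpha^*}-\mu^t\|^2_\lambda\le2D\zeta^2$.

Next,
$$
\|F_\alpha-\mu^t\|_\lambda^2
=\E_\lambda\langle\alpha,V\rangle^2-2\,\E_{\mu^t}\langle\alpha,V\rangle+\|\mu^t\|_\lambda^2 ,
$$
and the last term does not depend on $\alpha$. Estimate $\E_\lambda VV^\top$ from draws of $\lambda$, and $\E_{\mu^t}V$ from the first members of fresh twins. Since $V$ is bounded, polynomially many draws make the total error in the first two terms at most $\zeta^2$, uniformly on the ball $|\alpha|\le M^{1/4}$, with probability at least $1-\kappa$.

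The estimated objective is a convex quadratic function with polynomially bounded coefficients. Minimize it over the ball to within $\zeta^2$, by projected gradient descent. The result $F$ satisfies $\|F-\mu^t\|_\lambda^2\le(2D+3)\zeta^2\le5GK\zeta^2$, and~(\ref{eq:norms}) finishes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Learning the code}\label{alg:learn}
\begin{algorithmic}
\STATE INPUT: $S,T,w,\epsilon$, and a source of twins.
\STATE Set $\eta:=\min\{\epsilon,\eta_0\}$ and $G:=\lceil512w^{-4}\log(3KT/\epsilon)\rceil$.
\STATE Set $\zeta:=\eta/(2T\sqrt{5GK})$ and $\kappa:=\epsilon/(3TG)$.
\FOR{$t:=1$ to $T$}
\STATE Draw $G$ independent references on $\Omega^t$ from the code built so far (Lemma~\ref{l:ref}).
\STATE Compute a subspace for each reference, from fresh twins (Lemma~\ref{l:sub}).
\STATE Compute $F_t$ from these subspaces and fresh twins (Lemma~\ref{l:reg}).
\STATE For $y\in\Omega^{t-1}$, let $Q(\cdot|y)$ be proportional to $\max\{F_t(y,\cdot),0\}$, or uniform if this vanishes.
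\ENDFOR
\STATE OUTPUT: $Q$, represented by $F_1,\dots,F_T$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:learn}]
We show by induction that, with probability at least $1-t\epsilon/T$, Algorithm~\ref{alg:learn} achieves $\|Q^t-\mu^t\|_1\le t\eta/T$. The case $t=0$ is trivial.

Suppose the bound holds for $t-1$. By Lemma~\ref{l:ref}, the probability that some component has no reference with $\M\le M$ is at most $Ke^{-Gw^4/512}\le\epsilon/3T$. The $G$ applications of Lemma~\ref{l:sub} and the application of Lemma~\ref{l:reg} fail with total probability at most $2\epsilon/3T$. Outside these events, $\|F_t-\mu^t\|_1\le\eta/2T$. Taking the positive part of $F_t$ does not increase this error.

For non-negative vectors $u\ne0$ and $v$ we have
$$
\|u\|_1\,\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le2\|u-v\|_1,
$$
where $v/\|v\|_1$ may be any distribution if $v=0$. Apply this to $u=\mu^t(y,\cdot)$ and $v=\max\{F_t(y,\cdot),0\}$, and sum over $y$. This gives
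$$
\|Q^t-\mu^t\|_1\le\|Q^{t-1}-\mu^{t-1}\|_1+\sum_y\mu^{t-1}(y)\|Q(\cdot|y)-\mu(\cdot|y)\|_1\le t\eta/T .
$$

The parameters $G$, $1/\zeta$ and $1/\kappa$ are polynomial and are the same in every round. Each $F_t$ is stored as explicit tables for its references, matrices and coefficients, so evaluating it does not call any earlier $F_s$. The complexity bounds follow.
\end{proof}

\subsection{Unknown number of clusters}
Algorithm~\ref{alg:cl} learns a code from the beginnings of the samples, and uses the remaining parts to compare the samples with each other. A comparison of strings $z,z'$ votes ``different'' when the code length of $zz'$ exceeds the sum of the code lengths of $z$ and $z'$ by more than $\log(8/w^2)$. Such a vote is unlikely for two samples of one process, whether or not the partition in use is informative. All partitions of moderate size can therefore be tried. Below, $c=1/(40C_0)$, where $C_0\ge1$ is the constant of Theorem~\ref{th:learn}.

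\begin{algorithm}[ht]
\caption{Clustering by a learned code}\label{alg:cl}
\begin{algorithmic}
\STATE INPUT: samples $\x_1,\dots,\x_N$ of length $n$, and a gap $g\ge0$.
\STATE Set $w:=N^{-c}$, $\epsilon:=w^5/300$ and $R:=2\lceil4/c\rceil+1$.
\FOR{all $m\ge1$, $l\ge2$ with $l^m\le N^c$ and $t:=\lfloor n/((R+4)(m+g))\rfloor\ge1$}
\STATE In each sample, take $(R+4)t$ blocks of length $m$, separated by gaps of length $g$.
\STATE Replace each block by its cell in $\Omega:=B^{m,l}$.
\STATE Cut the string obtained from $\x_i$ into pieces $z_i^1,\dots,z_i^{R+4}\in\Omega^t$.
\STATE Learn $Q$ by Algorithm~\ref{alg:learn} with $T=2t$. Whenever a twin is requested, draw $i$ uniformly from $\{1..N\}$ and supply $(z_i^1z_i^2,\ z_i^3z_i^4)$.
\STATE Mark each pair $i<i'$ such that $Q(z_i^uz_{i'}^u)<\frac{w^2}8Q(z_i^u)Q(z_{i'}^u)$ for a majority of $u=5..R+4$.
\ENDFOR
\STATE OUTPUT: the connected components of the graph of pairs that were never marked.
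\end{algorithmic}
\end{algorithm}

\begin{theorem}[clustering from short samples]\label{th:main}
There is an absolute constant $C$ such that the following holds. Let $N\ge C$ and $n\le N^c$, and let every target cluster have at least $N^{1-c}$ elements. Let every $\rho_j$ satisfy $\beta(g+1)\le\beta$. Suppose that for each $i\ne j$ there are $m,l$ with $l^m\le N^c$ and
\begin{equation}\label{eq:len}
n\ge C(m+g)\Big(1+\frac{\log N}{h_{ij}^{m,l}}\Big).
\end{equation}
Then Algorithm~\ref{alg:cl} outputs the target clustering with probability at least $1-N^{-c}-N^2\beta$. Its running time is $O(N^3)$.
\end{theorem}

Apart from the gap, the algorithm is told nothing about the processes. Neither $k$ nor the number of cells appears in~(\ref{eq:len}). Samples longer than $N^c$ can be truncated.

\begin{proof}
Fix one pair $(m,l)$ used by the algorithm. By Lemma~\ref{l:block}, at a cost of $Nn\beta$ in probability we may assume that all blocks are independent. The pieces of a sample generated by $\rho_j$ are then independent, with a common product law $P_j$ on $\Omega^t$. Put $w_j=|I_j|/N\ge w$ and $\mu=\sum_jw_jP_j\otimes P_j$.

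For large $N$, Algorithm~\ref{alg:learn} requests at most $(300N^{8c})^{C_0}\le N^{1/4}$ twins. The probability that an index is drawn twice is at most $N^{-1/2}$. If repeated indices were served with fresh data, the twins would be independent and would have exactly the law required for learning $\mu$. Hence, except with probability $\epsilon+N^{-1/2}$,
\begin{equation}\label{eq:good}
\|Q^{2t}-\mu\|_1\le\epsilon .
\end{equation}
The pieces used for voting are independent of $Q$. Fix $Q$ satisfying~(\ref{eq:good}), and let
$$
E=\{(z,z'):\ Q(zz')<(w^2/8)Q(z)Q(z')\}.
$$

Suppose first that $z$ and $z'$ both have law $P_j$. Summing the inequality that defines $E$ gives $Q^{2t}(E)\le w^2/8$. Thus the probability of a wrong vote is
$$
(P_j\otimes P_j)(E)\le\mu(E)/w\le(w^2/8+\epsilon)/w\le w/4 .
$$

Suppose next that $z$ and $z'$ have laws $P_i$ and $P_j$, and that~(\ref{eq:len}) holds for $i,j,m,l$. Write $h=h_{ij}^{m,l}$. If $C\ge R+4$, then $t\ge1$ and $th\ge\log N$. Using $\min\{a,a'\}\le\sqrt{aa'}$ for each component of $\mu$, we get, for large $N$,
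\begin{equation}\label{eq:overlap}
\sum_{z,z'}\min\{Q(zz'),P_i(z)P_j(z')\}
\le\epsilon+\sum_{u=1}^ke^{-t(b_{iu}+b_{uj})}\le\epsilon+k/N\le2\epsilon .
\end{equation}
The set $H_i=\{z:Q(z)<wP_i(z)/2\}$ satisfies
$$
wP_i(H_i)\le\mu^t(H_i)\le wP_i(H_i)/2+\epsilon,
$$
so $P_i(H_i)\le2\epsilon/w$. The same holds for $j$. If $z\notin H_i$, $z'\notin H_j$ and $(z,z')\notin E$, then $Q(zz')\ge(w^4/32)P_i(z)P_j(z')$. By~(\ref{eq:overlap}), the probability of a wrong vote is therefore at most
$$
4\epsilon/w+64\epsilon/w^4\le w/4 .
$$

In both cases the $R$ votes are independent given $Q$. Their majority is wrong with probability at most $2^R(w/4)^{R/2}\le N^{-4}$.

There are at most $N^2$ pairs of samples and at most $N^{2c}$ pairs $(m,l)$. So, except with probability
$$
N^{2c}\big(Nn\beta+\epsilon+N^{-1/2}+N^{-2}\big)\le N^2\beta+N^{-c},
$$
no pair within a target cluster is ever marked, and every other pair is marked at least once. The output is then $I$. The running time is dominated by $O(N^{2+2c})$ evaluations of a code, each of cost $O(N^{1/4})$.
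\end{proof}

For example, take stationary Markov chains on $S\le N^{c/2}$ states, with mixing time at most $\tau$. A gap $g=O(\tau\log N)$ gives $\beta\le N^{-3}$. If the laws of two consecutive states are separated by $h\le1$, then length $O(\tau h^{-1}\log^2N)$ suffices. The same bound holds for any processes with this mixing rate and this separation, Markov or not.

\subsection{The exact threshold}
For i.i.d.\ samples we can take $m=1$ and $g=0$, and Theorem~\ref{th:main} is then optimal up to its constant. A standard second stage, in which a clustered subset is used to estimate the likelihoods (compare \cite{Lee:25}), gives the optimal constant as well. For distributions $p_1,\dots,p_k$ on $\Omega$, $k\ge2$, put
$$
f_{ij}(s)=-\log\sum_ap_i(a)^{1-s}p_j(a)^s,\qquad
\Ch=\min_{i\ne j}\ \sup_{0<s<1}f_{ij}(s).
$$
Each $f_{ij}$ is concave and non-negative on $(0,1)$, and $f_{ij}(1/2)=b_{ij}$. Hence $\Ch/2\le\min_{i\ne j}b_{ij}\le\Ch$.

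\begin{theorem}[the oracle's threshold is attained]\label{th:sharp}
For every $\gamma\in(0,1)$ there are $c_\gamma>0$ and $N_\gamma$ such that the following holds for $N\ge N_\gamma$. Let the samples be i.i.d.\ sequences with marginals $p_1,\dots,p_k$ on $S$ symbols, where $S,n,4k\le N^{c_\gamma}$ and $\Ch\le1$. Consider target clusterings whose clusters all have at least $N^{1-c_\gamma}$ elements.
\begin{itemize}
\item[(i)] If $n\Ch\ge(1+\gamma)\log N$, a polynomial-time algorithm that knows neither $k$ nor the $p_j$ recovers each such clustering with probability at least $1-\gamma$.
\item[(ii)] If $n\Ch\le(1-\gamma)\log N$, then every algorithm, even one that knows $p_1,\dots,p_k$, has success probability at most $\gamma$ on some such clustering.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\sigma=\gamma/10$. Throughout, $c_\gamma$ is sufficiently small and $N$ is sufficiently large.

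(i) Choose a random subset of $N'=\lceil N^{1/(4C)}\rceil$ samples. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ it contains at least $(N')^{1-c}$ members of every cluster. We have $S,n\le(N')^c$ and $h^{1,S}_{ij}\ge\Ch/2$, and
$$
C\Big(1+\frac{2\log N'}\Ch\Big)\le\frac{\log N}\Ch\le n .
$$
So Theorem~\ref{th:main} applies, and the subset is clustered correctly with probability $1-o(1)$.

Let $\xi=(N')^{-1/4}$, and let $\hat p_j(a)$ be $\xi$ plus the frequency of $a$ in the $j$th cluster of the subset. By Hoeffding's inequality applied to the true clusters, with probability $1-o(1)$ we have $p_j\le\hat p_j\le p_j+2\xi$ for all $j$. Assign every remaining sample $x$ to the cluster that maximizes $\prod_u\hat p_j(x_u)$. These samples are independent of the estimates.

Fix $i\ne j$. By concavity there is $s\in[\sigma,1-\sigma]$ with $f_{ij}(s)\ge(1-2\sigma)\Ch$. By Markov's inequality and $(a+a')^s\le a^s+(a')^s$, a sample from $p_i$ scores at least as high under $\hat p_j$ as under $\hat p_i$ with probability at most
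$$
\Big(\sum_ap_i(a)\frac{\hat p_j(a)^s}{\hat p_i(a)^s}\Big)^n
\le\Big(e^{-(1-2\sigma)\Ch}+S(2\xi)^\sigma\Big)^n
\le2N^{-1-\gamma/2}.
$$
The last step uses $\Ch\le1$ and $nS\xi^\sigma=o(1)$. A union bound over $N$ samples and $k$ clusters proves~(i).

(ii) This is the change of measure of \cite{Shannon:67}, with a bound that is uniform in the distributions. Let $p,q$ be a pair attaining $\Ch$, let $f$ be its function $f_{ij}$, and let $s$ maximize $f$ on $[\sigma,1-\sigma]$. Put $\pi=e^{f(s)}p^{1-s}q^s$, and consider $\Lambda=\log(q^{\otimes n}/p^{\otimes n})$ under $\pi^{\otimes n}$. With $\psi(x)=\max\{sx,-(1-s)x\}$, Jensen's inequality gives
$$
\omega:=\sum_x\min\{p^{\otimes n}(x),q^{\otimes n}(x)\}
=e^{-nf(s)}\,\E e^{-\psi(\Lambda)}
\ge\exp\big(-n\Ch-\psi(\E\Lambda)-\sqrt{\operatorname{Var}\Lambda}\big),
$$
where we used that $\psi$ is 1-Lipschitz.

We have $\E\Lambda=-nf'(s)$. If $f'(s)<0$, then $s=\sigma$, and concavity and $f\ge0$ give $|f'(s)|\le2\Ch$. Hence $\psi(\E\Lambda)\le2\sigma n\Ch$. The case $f'(s)>0$ is symmetric, and the case $f'(s)=0$ is trivial.

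There is a constant $C_\gamma$ such that $x^s\log^2x\le C_\gamma(\sqrt x-1)^2$ for all $x>0$ and $s\in[\sigma,1-\sigma]$. Therefore
$$
\operatorname{Var}\Lambda\le enC_\gamma\sum_a\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2\le2eC_\gamma n\Ch=O_\gamma(\log N).
$$
Together these bounds give $\omega\ge N^{-1+\gamma/2}$.

Distribute the first $\lfloor N/2\rfloor$ samples evenly among the $k$ sources; this ensures the required cluster sizes. Let each of the others have source $p$ or $q$, independently and with equal probabilities. Recovering the clustering means recovering all these choices. The best rule does so with probability at most $(1-\omega/2)^{N/2}\le\gamma$. The same bound then holds for at least one value of the choices.
\end{proof}

By Lemma~\ref{l:block}, Theorem~\ref{th:sharp} also applies to the quantized blocks of mixing processes, with $n$ replaced by the number of blocks and with an additional error of at most $Nn\beta$.

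As an indication of the strength of Theorem~\ref{th:main}, we show that it contains the clustering of Gaussians studied in \cite{Liu:22,Diakonikolas:24}. When $N$ is polynomial in $k$, the separation below has the order $\sqrt{\log k}$ identified in \cite{Regev:17} as the statistical threshold.

\begin{corollary}[Gaussian mixtures]\label{th:gauss}
Let $N$ independent points in $\R^d$ be Gaussian with identity covariance and means among $\theta_1,\dots,\theta_k$. Suppose that $d$ and all $\|\theta_j\|_\infty$ are at most $N^{c/3}$, and that each mean is used at least $N^{1-c}$ times. There is an absolute constant $C'$ such that, if $|\theta_i-\theta_j|\ge C'\sqrt{\log N}$ for $i\ne j$, then the clusters can be recovered in polynomial time with probability $1-o(1)$.
\end{corollary}
\begin{proof}
Let $L=\lceil C_1\log N\rceil$, with $C_1$ large. Given a coordinate $X$ of a point, take independent standard Gaussians $\xi_1,\dots,\xi_L$ with average $\bar\xi$. The variables $X+\sqrt L(\xi_u-\bar\xi)$ are independent Gaussians with the mean of $X$ and variance $L$. Call them copies of this coordinate.

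Turn each point into $n=\lfloor dL/2\rfloor$ symbols as follows. Draw a coordinate uniformly at random. Record its index, and the cell of an unused copy of it in a grid of mesh $\sqrt L$ covering $[-N^{c/3},N^{c/3}]$, with two unbounded cells added. By the Chernoff bound, the copies run out for some point with probability at most $Nde^{-L/6}=o(1)$. Up to this error we obtain i.i.d.\ samples, with length and alphabet size at most $N^c$.

If two means differ by $\Delta$ in one coordinate, the corresponding cell distributions are at total variation distance at least $c_1\min\{1,|\Delta|/\sqrt L\}$, for an absolute $c_1>0$. To see this, cut the line at the grid point nearest to their midpoint. The squared Hellinger distance $1-e^{-b}$ is at least half the squared total variation distance. Averaging over the coordinates gives $b_{ij}\ge c_1^2/2d$ whenever $|\theta_i-\theta_j|^2\ge L$. For large $C_1$, condition~(\ref{eq:len}) holds with $m=1$ and $g=0$.
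\end{proof}

\section{Conclusion}
When there are polynomially many samples, a similarity measure for clustering processes can be learned in polynomial time, in the form of a data compressor. It needs no more blocks per sample, up to a constant factor, than an oracle that knows the block distributions. For i.i.d.\ samples, in the range of Theorem~\ref{th:sharp}, the computational and the statistical thresholds coincide.

The assumptions are stronger than those needed for asymptotic consistency in \cite{Ryabko:10}. The samples are independent, no cluster is very small, and a sufficient gap is known. The exponent $c$ given by the proofs is small, so the algorithms are not practical as they stand. Finding the best trade-off between the number of samples and their length is an open problem.

For dependent processes, optimality has been proved only among methods that see the same quantized blocks. An oracle could also use the observations in the gaps, and statistics of longer range. A natural next step is to extend Theorem~\ref{th:learn} from product distributions to Markov chains, which would make it possible to keep most of these observations.

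\end{document}
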